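# A SHORT CONVERGENCE PROOF FOR TWO DECOMPOSITION ALGORITHMS FOR BOUND-CONSTRAINED SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Zhou, Zhao and Shi gave two decomposition algorithms for the bound-constrained Support Vector Machine (SVM), with first-order and second-order working set selection, and showed that each converges globally. We derive both theorems, under the same hypotheses, from one three-line inequality. The trial step is taken on a smaller scale than the step it is compared with, which makes the difference between the two rules negligible. The proof needs no KKT conditions, no step length optimization and no continuity of the selection scores, and it quotes no result from optimization theory.

**Keywords:** decomposition algorithm, support vector machine, working set selection, global convergence

## 1 Introduction

Consider training samples $(\mathbf x_1,y_1),\dots,(\mathbf x_l,y_l)$ with labels $y_i\in\{-1,1\}$, a kernel $K$ and a parameter $C>0$. The bound-constrained SVM [5, 10] is trained by solving the quadratic program

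$$\min_{\alpha}\quad f(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\qquad \text{s.t.}\quad \alpha\in\Omega=[0,C]^l, \tag{1}$$

where $Q_{ij}=y_iy_j(K(\mathbf x_i,\mathbf x_j)+1)$. Under the Mercer condition the kernel matrix is symmetric positive semidefinite. So is $Q$, because

$$z^TQz=\sum_{i,j}(y_iz_i)(y_jz_j)K(\mathbf x_i,\mathbf x_j)+\Big(\sum_iy_iz_i\Big)^2 .$$

Decomposition algorithms solve (1) by optimizing a few variables, the working set, at a time. Chang, Hsu and Lin gave an early convergence analysis in [2], and Hsu and Lin studied the choice of working set for (1) in [6]. In [11], Niu, Zhou, Zhao and Shi proposed ranking the variables by a linear or a quadratic model of $f$. Their Theorems 1 and 2 establish global convergence for the two rules. The proofs rest on three lemmas: two identify the zeros of the scores with KKT points by case analysis, and one bounds the decrease by a choice of step length. For each rule, the decreases are then summed and the scores are passed to the limit.

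Two other approaches are close to ours. The first is the maximum block improvement argument of Chen, He, Li and Zhang [3], in the form given by Razaviyayn, Hong and Luo [13, Theorem 3 of the arXiv version]. It shows that an accumulation point is a coordinatewise minimum, from which one passes to stationarity and then to optimality. This is the shortest earlier argument we know, and it adapts readily to the second-order rule. However, it requires the model to lie above $f$. The linear model lies below $f$, so the first-order rule is not covered.

The second approach compares the selected variables with the optimality gap, chooses a step length and solves a recursion. It was developed by Hush and Scovel [7] and List and Simon [9], applied to SVMs without offset by Steinwart, Hush and Scovel [14], and put in a general framework by Beck, Pauwels and Sabach [1]. These works also obtain convergence rates, which we do not pursue.

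We borrow two standard ideas. Comparing with a short move towards another feasible point goes back to Frank and Wolfe [4]; see [8] for a block version. Bounding the best coordinate by the average of all coordinates is used in the second approach and, for example, by Nutini et al. [12, Appendix H.2]. Our contribution is to combine them with two step scales, $t^2$ and $t$, held fixed as the iteration number grows. One computation then covers both rules and both finite and infinite runs, and it leaves no stationarity condition to verify and no recursion to solve.

Section 2 recalls the algorithms, Section 3 contains the proof, and Section 4 concludes.

## 2 The Decomposition Algorithms

### 2.1 The framework

Write $F(\alpha)=Q\alpha-\mathbf 1$ for the gradient, $e_i$ for the $i$-th unit vector, and $f^{(k)}=f(\alpha^{(k)})$. Since $f$ is quadratic,

$$f(\alpha+h)-f(\alpha)=F(\alpha)^Th+\tfrac12h^TQh. \tag{2}$$

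Both algorithms of [11] have the following form, with integers $n_B\ge n_N\ge1$.

**Algorithm 1** (Decomposition framework of [11])

*Step 0.* Take $\alpha^{(0)}=\mathbf 0$, an arbitrary working set $\mathcal B^{(0)}$, and $k=0$.

*Step 1.* Let $\alpha^{(k+1)}$ be any solution of

$$\min\{f(\alpha):\ \alpha\in\Omega,\ \ \alpha_i=\alpha_i^{(k)}\text{ for all }i\notin\mathcal B^{(k)}\}. \tag{3}$$

*Step 2.* Increase $k$ by one and compute the scores $s_1(\alpha^{(k)}),\dots,s_l(\alpha^{(k)})$ defined below.

*Step 3.* If all scores are zero, stop. Otherwise form $\mathcal B^{(k)}$ from the $n_N$ indices with the smallest scores, supplement it from $\mathcal B^{(k-1)}$ up to size at most $n_B$, and return to Step 1.

The order in which [11] inherits old indices plays no role here, and neither does the way ties are broken.

### 2.2 The first-order and second-order selection rules

For $\alpha\in\Omega$, the score of index $i$ is

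$$s_i(\alpha)=\min\Big\{F_i(\alpha)d+\frac\theta2Q_{ii}d^2:\ |d|\le1,\ \ 0\le\alpha_i+d\le C\Big\}. \tag{4}$$

The choice $\theta=0$ gives the first-order rule, Algorithm 3 of [11], whose score $\ell_i$ is the optimal value of problem (10) there. The choice $\theta=1$ gives the second-order rule, Algorithm 4 of [11], whose score $q_i$ is the optimal value of problem (13) there.

We need no closed form for either score. (The compact formula (11) in [11] has a sign slip when $F_i>0$. The piecewise formula following it agrees with (4), and is the one used in the proofs there.)

## 3 Global Convergence Analysis

If Algorithm 1 stops, we extend $\{\alpha^{(k)}\}$ to an infinite sequence by repeating the last iterate. Let $M=\max_iQ_{ii}$.

**Lemma 1.** *Let $K$ satisfy the Mercer condition and let $n_B\ge n_N\ge1$. Under either rule, for all $k\ge1$, $\beta\in\Omega$ and $0<t\le\min\{1,1/C\}$,*

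$$f^{(k+1)}-f^{(k)}\le\frac{t^3}{l}\big(f(\beta)-f^{(k)}\big)+M(1+C^2)t^4. \tag{5}$$

*Proof.* Write $\alpha=\alpha^{(k)}$. Choose $p\in\mathcal B^{(k)}$ with $s_p(\alpha)=\min_{1\le i\le l}s_i(\alpha)$, which is possible since $n_N\ge1$, and let $d$ attain $s_p(\alpha)$ in (4). If the algorithm has stopped, all scores are zero, and we take any $p$ and $d=0$. For every index $i$,

$$\begin{aligned}
f^{(k+1)}-f^{(k)}&\le f(\alpha+t^2d\,e_p)-f(\alpha)\\
&\le t^2s_p(\alpha)+Mt^4\\
&\le t^3F_i(\alpha)(\beta_i-\alpha_i)+M(1+C^2)t^4 .
\end{aligned}$$

The first line holds because $\alpha+t^2d\,e_p$ lies between $\alpha$ and $\alpha+d\,e_p$, and so is feasible for (3). After a stop, both of its sides are zero.

The second line follows from (2), since $F_p(\alpha)d\le s_p(\alpha)$ and $|d|\le1$.

For the third line, the step $t(\beta_i-\alpha_i)$ is feasible in (4): it moves $\alpha_i$ part of the way to $\beta_i$, and its length is at most $tC\le1$. Hence $s_p(\alpha)\le s_i(\alpha)\le tF_i(\alpha)(\beta_i-\alpha_i)+MC^2t^2$.

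Now average over $i$. Since $Q$ is positive semidefinite, (2) gives $F(\alpha)^T(\beta-\alpha)\le f(\beta)-f(\alpha)$, and (5) follows. $\square$

**Theorem 1** (Theorems 1 and 2 of [11]). *Let $K$ satisfy the Mercer condition, let $n_B\ge n_N\ge1$, and run Algorithm 1 with either rule. If the algorithm stops, its last iterate is a global minimizer of (1). Otherwise, every accumulation point of its iterates is a global minimizer of (1).*

*Proof.* The values $f^{(k)}$ do not increase, because $\alpha^{(k)}$ is feasible for (3), and they are at least $-lC$. So they converge to some $\bar f$. Fix $\beta\in\Omega$ and $t$, let $k\to\infty$ in (5), and multiply by $l/t^3$:

$$\bar f\le f(\beta)+lM(1+C^2)\,t .$$

Letting $t\to0$ gives $\bar f\le f(\beta)$ for every $\beta\in\Omega$. Any accumulation point $\bar\alpha$ lies in the closed set $\Omega$ and satisfies $f(\bar\alpha)=\bar f$ by continuity, so it is a global minimizer. This includes the repeated last iterate of a finite run. $\square$

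## 4 Conclusions

Both convergence theorems of [11] follow from inequality (5). The two rules can be treated together because the gain in (5) has order $t^3$, while the quadratic term of $f$ and the quadratic term of the score each contribute only $O(t^4)$. It therefore does not matter whether the model lies above or below $f$.

The proof also shows that the subproblems need not be solved exactly. Optimality in (3) was used only for the monotonicity of $f^{(k)}$ and for the first line of the chain in Lemma 1. Both remain valid for $k\ge1$ if $\alpha^{(k+1)}$ is any point of $\Omega$ at least as good as the best feasible change of the single variable $\alpha_p$.
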